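# The Time-Before-Exit Near the Limit of Drift Counteraction: A Rational Power Law for Linear Systems with Convex Semialgebraic Constraints

Claude

*Autonomous unpublished manuscript*

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbb B$ | closed Euclidean unit ball |
| $c_N$ | largest overload that can be withstood for $N$ steps |
| $\mathcal K$ | convex hull of the slow ellipsoids |
| $n$ | $n_x+1$, where $n_x$ is the state dimension |
| $P$ | set of admissible transitions |
| $U_\delta,\ X_\delta$ | control and state constraint sets |
| $W$ | matrix of reaction wheel spin axes |
| $\alpha,\ \gamma$ | exponent and constant of the power law |
| $\delta$ | overload, measured from the threshold of inevitable exit |
| $\kappa^*$ | maximum time-before-exit from a given initial state |
| $\bar\kappa$ | maximum of $\kappa^*$ over initial states |

## I. Introduction

A system with limited actuation can often resist a weak persistent disturbance forever, while a strong one eventually pushes it out of its operating region. Drift counteraction optimal control (DCOC) addresses the second situation by maximizing the *time-before-exit*. This time can be computed by mixed-integer programming [1] or, under regularity assumptions, by the continuous reformulation of Tang, Li, Zidek, and Kolmanovsky [2]. The spacecraft examples in [2] include runs that last the whole horizon and runs that exit early. They suggest a question about the boundary between the two situations: *if exit is only barely inevitable, how long can it be postponed?* We measure the overload by a parameter $\delta$ and ask which growth laws are possible as $\delta\downarrow0$.

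For linear systems with compact convex constraints, the location of the threshold is classical. Indefinite operation is possible exactly when an admissible equilibrium exists; see [3], and [4] for discrete-time polyhedral relations. Upper bounds on exit times are available for linear and affine systems without control [5–7]. In program analysis, polyhedral transition relations appear as linear constraint loops. Termination and uniform boundedness of their runs over the reals were recently shown to be decidable [8]; see also [9,10]. Power laws are known for passage near saddle-node bifurcations [11], and rational exponents are known for size-change systems, whose transitions only compare integer variables [12]. To our knowledge, no earlier result determines the asymptotic form of the optimal exit time of a general linear control system with curved convex constraints.

We answer the question for linear dynamics whose constraints are compact, semialgebraic, and jointly convex with $\delta$. Polytopes, ellipsoids, and bounded sets given by linear matrix inequalities all qualify. For the time-before-exit $\bar\kappa(\delta)$ from the best initial state, we prove that

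$$
\text{either}\quad \bar\kappa(\delta)=O(\log(1/\delta))\qquad\text{or}\qquad \bar\kappa(\delta)\sim(\gamma/\delta)^{\alpha}\quad\text{with }\alpha\in\mathbb Q_{>0},\ \ 0<\gamma<\infty .
$$

Here $\sim$ means that the ratio tends to one. Thus growth like $\log^2(1/\delta)$ or $\delta^{-1}\log(1/\delta)$ is impossible, as are irrational powers and powers with oscillating prefactors. No stability, controllability, or constraint qualification is assumed. The constant $\gamma$ is the value of a continuous-time convex control problem, and every positive rational $\alpha$ occurs. For polytopes the exponent can only be $1,1/2,\dots,1/n_x$, and a finite recursion finds it. The main step is a volume argument. It shows that any long trajectory can be averaged into a slow one while losing an arbitrarily small fraction of its length.

We apply the results to a linearization of the spacecraft model in [2], near a balance of solar radiation pressure torque. In the geometry considered, going from three reaction wheels to two generically changes only the constant in a $1/\delta$ law. A single skewed wheel gives at most logarithmic growth.

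Section II formulates the problem, and Section III proves the results. Section IV treats the spacecraft, and Section V concludes.

## II. Drift Counteraction Optimal Control Near the Threshold

For $\delta\in[0,1]$, consider

$$
x_{k+1}=Ax_k+Bu_k+d_0+\delta d,\qquad x_k\in X_\delta\subset\mathbb R^{n_x},\quad u_k\in U_\delta\subset\mathbb R^{n_u},\tag{1}
$$

where $X_\delta$ and $U_\delta$ are nonempty. The parameter may strengthen the drift, shrink the operating region, or weaken the actuators.

**Definition 1.** For $x_0\in X_\delta$, let $\kappa^*(x_0;\delta)$ be the supremum of the integers $N$ for which some admissible inputs keep $x_0,\dots,x_N$ in $X_\delta$. Let $\bar\kappa(\delta)=\sup_{x_0\in X_\delta}\kappa^*(x_0;\delta)$.

The quantity $\kappa^*$ is the maximum time-before-exit of [2], without truncation at a planning horizon.

**Assumption 1.** The sets $\mathcal X=\{(x,\delta):x\in X_\delta\}$ and $\mathcal U=\{(u,\delta):u\in U_\delta\}$ are compact, convex, and semialgebraic.

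A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities.

**Assumption 2.** We have $\bar\kappa(0)=\infty$, and $\bar\kappa(\delta)<\infty$ for $\delta\in(0,1]$.

We append the parameter to the state. Write $y=(x,\delta)\in\mathbb R^n$, and let $\delta(y)$ denote the last coordinate. The set of admissible transitions, in the displacement form of [4], is

$$
P=\big\{\big((x,\delta),(x^+-x,0)\big):\ x\in X_\delta,\ u\in U_\delta,\ x^+=Ax+Bu+d_0+\delta d\in X_\delta\big\}.
$$

It is compact, convex, and semialgebraic. A *path of length $N$* is a sequence $z_k=(y_k,v_k)\in P$, $0\le k<N$, with $y_{k+1}=y_k+v_k$. We call the $y_k$ its positions. The overload $\delta(y_k)$ is constant along a path.

For an integer $1\le\ell<N$, the *average with window $\ell$* is

$$
\bar z_k=\frac1\ell\sum_{i=0}^{\ell-1}z_{k+i},\quad 0\le k<N-\ell,\qquad\text{so that}\qquad \bar v_k=\frac{y_{k+\ell}-y_k}{\ell}.\tag{2}
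$$

By convexity, it is a path of length $N-\ell$ with the same overload. Letting $\ell\to\infty$ recovers the fact that $\bar\kappa(\delta)=\infty$ exactly when an admissible equilibrium exists. We place the origin at such an equilibrium for $\delta=0$, so that $0\in P$.

Let $c_N$ be the largest overload of a path of length $N$. Multiplying a path by a number in $[0,1]$ gives another path. Hence

$$
\bar\kappa(\delta)\ge N\iff\delta\le c_N .\tag{3}
$$

Assumption 2 gives $c_N\downarrow0$, and it remains to find the rate.

## III. Theoretical Results

The linear or convex program defining $c_N$ grows with $N$, so semialgebraic geometry does not apply to it directly. Lemmas 1–3 compare long paths with a family of sets that is semialgebraic in a real time-scale parameter. Lemmas 4 and 5 pass to a continuous-time limit. Theorems 1 and 2 then give the growth laws.

We use the following standard facts.

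**(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic function of $L$ is, as $L\to\infty$, either eventually zero or asymptotic to $aL^s$ with $a\ne0$ and $s\in\mathbb Q$. The same holds at $0^+$. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial [13].

**(F2)** A nonempty compact convex set $S\subset\mathbb R^n$ contains a unique ellipsoid $b+M\mathbb B$ of largest volume in its affine hull, where $M$ is symmetric positive semidefinite. This *John ellipsoid* satisfies $S\subset b+nM\mathbb B$, and hence $S-S\subset2nM\mathbb B$ [14].

The first lemma is a form of the known uniform asymptotics of definable families [15]. We include its proof.

**Lemma 1.** Let $f>0$ be semialgebraic on $[1,\infty)\times(0,1]$. There are $a>0$, $r,s\in\mathbb Q$, $\sigma\ge1$, and $L_0$ such that
$$
\tfrac14\le \frac{f(L,\eta)}{aL^s\eta^r}\le4\qquad\text{for }L\ge L_0,\quad 0<\eta\le L^{-\sigma}.
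$$

*Proof.* For each $L$, we have $f(L,\eta)\sim a(L)\eta^{r(L)}$ as $\eta\downarrow0$. Let $Q$ be a nonzero polynomial with $Q(L,\eta,f)=0$. For all but finitely many $L$, the polynomial $Q(L,\cdot,\cdot)$ is nonzero, so two of its monomials $\eta^if^j$ must have the same order in $\eta$. This leaves finitely many possible values of $r(L)$. Each is taken on a semialgebraic set, so $r(L)$ equals a constant $r$ for large $L$.

The function $a(L)$ is then positive and semialgebraic. So is the supremum of the $\eta'\le1$ such that $f(L,\eta)/(a(L)\eta^r)\in[\frac12,2]$ for all $\eta\le\eta'$. Apply (F1) to these two functions. ∎

For $\eta\in[0,1]$, put $P^\eta=P+\eta(\mathbb B\times\{0\})$. This thickening keeps the volumes below positive. All paths will remain in $P$ itself.

**Definition 2.** Let $L\ge1$. A nonempty compact convex set $S\subset\mathbb R^n$ is *$(L,\eta)$-slow* if for every $y\in S$ there is $v\in(S-S)/L$ with $(y,v)\in P^\eta$. Let $\mathcal K(L,\eta)$ be the convex hull of all $(L,\eta)$-slow ellipsoids, including degenerate ones. Put $\mathcal D=\mathcal K-\mathcal K$ and
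$$
\mathcal R(L,\eta)=\{(y,v)\in P:\ y\in n\mathcal D(L,\eta),\ \ Lv\in\mathcal D(L,\eta)\}.
$$

**Lemma 2.** The set $\mathcal K(L,\eta)$ is $(L,\eta)$-slow and contains $\eta\mathbb B$. The families $\mathcal K$ and $\mathcal R$ are semialgebraic and compact-valued. They decrease as $L$ grows, and they decrease to $\mathcal K(L,0)$ and $\mathcal R(L,0)$ as $\eta\downarrow0$.

*Proof.* The ball $\eta\mathbb B$ is slow, with $v=0$. Slowness is preserved when $L$ decreases or $\eta$ increases. Slowness of $b+M\mathbb B$ is a first-order condition on $(b,M,L,\eta)$, and for fixed $L$ it defines a compact set of triples $(b,M,\eta)$.

By Carathéodory's theorem, every point of $\mathcal K$ is a convex combination of $n+1$ points of slow ellipsoids. This gives semialgebraicity, compactness, and the limit as $\eta\downarrow0$, first for $\mathcal K$ and then for $\mathcal R$. Taking the same convex combination of the corresponding vectors $v$ shows that $\mathcal K$ is slow. ∎

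The next lemma is the central estimate. Its two costs, $L$ and $\log(1/\eta)$, are added rather than multiplied, and this is what excludes logarithmic corrections to the power law.

**Lemma 3.** There are constants $C_0,L_0,\sigma_0\ge1$ with the following property. Let $L\ge L_0$, $0<\eta\le L^{-\sigma_0}$, and $T=C_0(L+\log(1/\eta))$. For every path of length $N>T$, there is a path in $\mathcal R(L,\eta)$ with the same overload and of length at least $N-T$.

*Proof.* Normalize volume so that $\operatorname{vol}\mathbb B=1$. Let $f(L,\eta)\ge\eta^n$ be the largest $|\det M|$ among ellipsoids $b+M\mathbb B\subset\mathcal K(L,\eta)$. This function is semialgebraic.

*One step.* We update the path together with a compact convex set $S$, which is initially the projection of $P^\eta$ to the $y$ coordinates. A step with window $\ell$ replaces the path by its average (2) and replaces $S$ by
$$
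S'=\{y\in S:\ (y,v)\in P^\eta\text{ for some }v\in(S-S)/\ell\}.
$$
The windows will never decrease. Two properties are then preserved:

- By (2), $S$ contains all positions of the current path.
- Since $\mathcal K(\ell,\eta)$ is slow and decreases with $\ell$, the set $S$ contains $\mathcal K(\ell,\eta)$ for the current window.

In particular,
$$
\operatorname{vol}S'\ge f(\ell,\eta)\ge\eta^n.\tag{4}
$$

*A step that stalls.* Say that a step *stalls* if $\operatorname{vol}S'\ge\frac12\operatorname{vol}S$. Let $\mathcal E=b+M\mathbb B$ be the John ellipsoid of $S'$ after such a step. In affine coordinates where $\mathcal E=\mathbb B$, we have $\operatorname{vol}S\le2n^n$. For each $y\in S$, the set $S$ contains a cone with apex $y$ over an equatorial section of $\mathbb B$, whose volume is proportional to $|y|$. Consequently $S\subset b+\mu M\mathbb B$ for an integer $\mu\ge1$ depending only on $n$.

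Thus $S-S\subset\mu(\mathcal E-\mathcal E)$. For $\ell\ge\mu$, it follows that $\mathcal E$ is $(\ell/\mu,\eta)$-slow, so $\mathcal E\subset\mathcal K(\ell/\mu,\eta)$ and
$$
\operatorname{vol}S'\le n^nf(\ell/\mu,\eta).\tag{5}
$$
Every point of $S'$ has the form $ne-(n-1)b$ with $e\in\mathcal E$. Since $0\in\mathcal K$, it lies in $n\mathcal D(\ell/\mu,\eta)$. The displacements of the new path lie in $(S-S)/\ell\subset(\mu/\ell)\mathcal D(\ell/\mu,\eta)$. Hence the new path lies in $\mathcal R(\ell/\mu,\eta)$.

*The schedule.* Apply Lemma 1 to $f$, enlarge $L_0$ to an integer at least $2\mu$, and put $\sigma_0=2\sigma$. Let $J\ge0$ be the least integer with $2^JL_0\ge L$. In stage $i=0,\dots,J$, repeat steps with window $\ell_i=\mu2^iL_0$ until one stalls. Since $\ell_J\le2\mu L\le L^2$, Lemma 1 applies to $f(\cdot,\eta)$ throughout $[L_0,\ell_J]$.

A step that does not stall at least halves the volume. By (4), stage $0$ therefore takes $O(\log(1/\eta))$ steps. By (4) and (5), stage $i\ge1$ takes at most
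$$
1+\log_2\frac{n^nf(\ell_i/(2\mu),\eta)}{f(\ell_i,\eta)}
$$
steps. Lemma 1 bounds this number independently of $i$, $L$, and $\eta$. The total length lost is thus
$$
O\Big(\ell_0\log(1/\eta)+\sum_{i\le J}\ell_i\Big)=O\big(\log(1/\eta)+L\big).
$$
The last step stalls, so the final path lies in $\mathcal R(2^JL_0,\eta)\subset\mathcal R(L,\eta)$. ∎

We now construct the limit problem. The sets $\mathcal K(L,0)$ contain $0$ and decrease with $L$, so for large $L$ they all span the same subspace $V$. Until Theorem 1, suppose that $\delta(\cdot)$ does not vanish identically on $V$.

For large real $N$, let $b_N+M_N\mathbb B$ be the John ellipsoid of $\mathcal K(4nN,0)$. We regard $M_N$ as an invertible operator on $V$. By uniqueness, it depends semialgebraically on $N$. By (F1), there is a rational number $q$ such that the linear functionals
$$
\delta_N(w)=N^q\,\delta(M_Nw),\qquad w\in V,
$$
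converge to a nonzero functional $\delta_\infty$. Define
$$
P_N=\{(w,g)\in V\times V:\ (M_Nw,\ M_Ng/N)\in P\},\qquad \beta_N=M_N^{-1}b_N .
$$
Any sequence $(w_k,g_k)\in P_N$ with $w_{k+1}=w_k+g_k/N$ gives a path with overload $N^{-q}\delta_N(w_0)$. Slowness of $\mathcal K(4nN,0)$ and (F2) imply
$$
w\in V,\ \ |w-\beta_N|\le1\quad\Longrightarrow\quad (w,g)\in P_N\ \text{ for some }|g|\le\tfrac12 .\tag{6}
$$

For fixed $z$, the function $N\mapsto\operatorname{dist}(z,P_N)$ is semialgebraic and bounded by $|z|$, so it has a limit $\varphi(z)$. The distance functions are convex and $1$-Lipschitz in $z$. Hence the convergence is locally uniform, and $P_\infty=\{\varphi=0\}$ is a closed convex set containing $0$. The limit problem is
$$
\gamma=\sup\big\{\delta_\infty(w(0)):\ w:[0,1]\to V\text{ Lipschitz},\ \ (w,\dot w)\in P_\infty\text{ a.e.}\big\}.\tag{7}
$$

**Lemma 4.** We have $\liminf_{N\to\infty}N^qc_N\ge\max\{\gamma,\|\delta_\infty\|\}$.

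*Proof.* Fix a feasible $w$ in (7) and $\varepsilon\in(0,1]$. The averages of $(w,\dot w)$ over the intervals $[k/N,(k+1)/N]$ lie in a fixed bounded subset of $P_\infty$. Choose $(\hat w_k,\hat g_k)\in P_N$ within $o(1)$ of these averages, uniformly in $k$. The accumulated defects
$$
e_k=\hat w_0+\frac1N\sum_{i<k}\hat g_i-\hat w_k
$$
are then uniformly $o(1)$.

We absorb these defects in the ball of (6). Define recursively
$$
a_k=\beta_N+\frac1N\sum_{i<k}h_i+\frac{1-\varepsilon}{\varepsilon}e_k ,
$$
and choose $h_k$ with $(a_k,h_k)\in P_N$ and $|h_k|\le\frac12$. For large $N$ this is possible for all $k<N$, because $|a_k-\beta_N|\le\frac12+o(1)$. The points
$$
(w_k,g_k)=(1-\varepsilon)(\hat w_k,\hat g_k)+\varepsilon(a_k,h_k)\in P_N
$$
satisfy $w_{k+1}=w_k+g_k/N$ exactly.

Since $\delta_N\ge0$ on the unit ball about $\beta_N$, we have $\delta_N(\beta_N)\ge\|\delta_N\|$. Therefore
$$
\liminf N^qc_N\ge(1-\varepsilon)\delta_\infty(w(0))+\varepsilon\|\delta_\infty\| .
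$$
The choices $\varepsilon=1$ and $\varepsilon\downarrow0$ give the two bounds. ∎

**Lemma 5.** The quantity $\limsup_{N\to\infty}N^qc_N$ is finite and at most $\gamma$.

*Proof.* By (F1), we can choose an integer $\rho>q$ with $N^{1-\rho}\|M_N^{-1}\|\to0$. For each $L$, Lemma 2 gives
$$
\mathcal R(L,\eta)\subset\mathcal R(L,0)+L^{-\rho}\mathbb B\tag{8}
$$
for all sufficiently small $\eta>0$. The supremum of these $\eta$ is semialgebraic in $L$. Hence (8) holds for large $L$ with $\eta=L^{-\sigma_1}$, for some fixed $\sigma_1\ge\sigma_0$.

Fix $\varepsilon\in(0,1)$ and put $L=\varepsilon N/(2C_0)$. Apply Lemma 3 to an optimal path of length $N'=\lceil(1+\varepsilon)N\rceil$. For large $N$, the loss $C_0(L+\sigma_1\log L)$ is at most $\varepsilon N$. We obtain a path $(y_k,v_k)_{k<N}$ with overload $c_{N'}$, together with points $(y_k',v_k')\in\mathcal R(L,0)\subset V\times V$ within $L^{-\rho}$ of its points. Set
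$$
(w_k,g_k)=(M_N^{-1}y_k',\ NM_N^{-1}v_k')\in P_N .
$$

These points are bounded uniformly in $k$ and $N$. To see this, let $M'$ be the John matrix of $\mathcal K(L,0)$, regarded as an operator on $V$. The inclusion $\mathcal K(4nN,0)\subset\mathcal K(L,0)$ gives $\|M'^{-1}M_N\|\le n$. Since $L/N$ is fixed, (F1) shows that $\det M_N/\det M'$ has a positive limit. Hence $M_N^{-1}M'$ is bounded. The claim follows from $\mathcal D(L,0)\subset2nM'\mathbb B$ and the definition of $\mathcal R$.

By the choice of $\rho$, uniformly in $k$,
$$
w_k-w_0-\frac1N\sum_{i<k}g_i=O\big(NL^{-\rho}\|M_N^{-1}\|\big)=o(1).
$$
Let $w^N$ start at $w_0$ and have slope $g_k$ on $[k/N,(k+1)/N]$. The pairs $(w^N,\dot w^N)$ are bounded and lie within $o(1)$ of $P_N$, so $\varphi(w^N,\dot w^N)\to0$ uniformly. Moreover,
$$
N^qc_{N'}=\delta_N(w_0)+O(N^{q-\rho})
$$
is bounded.

Choose a subsequence along which $N^qc_{N'}$ tends to its upper limit and, by the Arzelà–Ascoli theorem, $w^N$ converges uniformly to a Lipschitz function $w$. The averages of $(w^N,\dot w^N)$ over any interval converge to those of $(w,\dot w)$. By Jensen's inequality, $\varphi$ vanishes at the latter averages. Lebesgue differentiation now gives $(w,\dot w)\in P_\infty$ almost everywhere.

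Thus $\limsup N^qc_{N'}=\delta_\infty(w(0))\le\gamma$. Since $c_N$ is monotone, $\limsup N^qc_N$ is finite and at most $(1+\varepsilon)^q\gamma$. Let $\varepsilon\downarrow0$. ∎

We can now prove the main result.

**Theorem 1.** Under Assumptions 1 and 2, exactly one of the following holds as $\delta\downarrow0$.

(i) The functional $\delta(\cdot)$ vanishes on $V$, and $\bar\kappa(\delta)=O(\log(1/\delta))$.

(ii) It does not vanish on $V$, and
$$
\bar\kappa(\delta)\sim(\gamma/\delta)^\alpha ,
$$
where $\alpha=1/q$ is a positive rational number and $\gamma\in(0,\infty)$ is the value of (7).

*Proof.* Suppose that $\delta(\cdot)$ vanishes on $V$, and fix a large $L$. The maximum of $\delta(y)$ over $\mathcal R(L,\eta)$ is semialgebraic in $\eta$, and it tends to zero with $\eta$ by Lemma 2. It is therefore at most $\eta^r$ for some $r>0$ and all small $\eta$. Lemma 3 with $\eta=e^{-N/(2C_0)}$ gives $c_N\le e^{-rN/(2C_0)}$ for large $N$. By (3), this proves (i).

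Otherwise, Lemmas 4 and 5 give $N^qc_N\to\gamma\in(0,\infty)$. Since $c_N\to0$, we have $q>0$, and (3) gives (ii). ∎

The same order of growth appears near every state from which indefinite operation is possible at the threshold.

**Corollary 1.** Under Assumptions 1 and 2, let $\kappa^*(x^\circ;0)=\infty$ and $\varepsilon>0$. There is $t\in(0,1]$ such that, for $0<\delta\le t$,
$$
\bar\kappa(\delta/t)\le\max\{\kappa^*(x_0;\delta):\ x_0\in X_\delta,\ |x_0-x^\circ|\le\varepsilon\}\le\bar\kappa(\delta).
$$
In case (ii), this local maximum has exact order $\delta^{-\alpha}$.

*Proof.* Choose $t$ with $t\operatorname{diam}\mathcal X\le\varepsilon$. Take an optimal trajectory for overload $\delta/t$ and an equally long trajectory from $x^\circ$ for overload $0$. Their combination with weights $t$ and $1-t$ is admissible for overload $\delta$, and it starts within $\varepsilon$ of $x^\circ$. ∎

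**Remark 1.** For rational data, the alternative and the exponent are computable by quantifier elimination. Case (i) says that $\delta(\cdot)$ vanishes on $\mathcal K(L,0)$ for some $L$, which is a first-order sentence. In case (ii), (F2) shows that $\max_{\mathcal K(L,0)}\delta$ has order $L^{-q}$, and rational candidates for $q$ can be tested in turn.

For polytopes there is a much more direct procedure.

**Assumption 3.** The sets $\mathcal X$ and $\mathcal U$ are polytopes.

Starting from $V_{-1}=\{0\}$, define
$$
Y_j=\{y:\ (y,v)\in P\text{ for some }v\in V_{j-1}\},\qquad V_j=\operatorname{span}Y_j .\tag{9}
$$
This is a constrained analogue of the subspace recursions of geometric control theory [16]. The set $Y_0$ consists of the admissible equilibria. Let $m$ be the first index for which $\delta(\cdot)$ does not vanish on $V_m$, with $m=\infty$ if there is none. Assumption 2 gives $m\ge1$. The subspaces increase, and they remain constant once two consecutive ones agree. Hence a finite $m$ satisfies $m\le n-1=n_x$.

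**Theorem 2.** Under Assumptions 2 and 3, case (i) of Theorem 1 holds if $m=\infty$, and case (ii) holds with $\alpha=1/m$ otherwise. Moreover, $m=1$ exactly when the linear program
$$
\gamma_1=\max\{\delta(y):\ (y,v)\in\operatorname{cone}P,\ \ v\in Y_0-Y_0\}\tag{10}
$$
has positive value, and then $\bar\kappa(\delta)\sim\gamma_1/\delta$.

*Proof.* We use Hoffman's bound [17]: the distance to the nonempty solution set of a fixed system of linear inequalities is at most a constant times the residual. It gives
$$
\operatorname{dist}(y,Y_j)\le C\operatorname{dist}(v,V_{j-1})\qquad\text{for }(y,v)\in P.\tag{11}
$$

*Upper bound.* Suppose that the positions of a path are within $e$ of $V_{j-1}$. By (2) and (11), averaging with window $\ell$ puts them within $2Ce/\ell$ of $Y_j$. Starting from an optimal path, $j$ averages with window $\lfloor N/(j+1)\rfloor$ therefore put the positions within $O(N^{-j})$ of $V_{j-1}$. Thus $c_N=O(N^{-j})$ for every finite $j\le m$. If $m=\infty$, this excludes case (ii).

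*Lower bound.* Let $m<\infty$. For $s\in(0,1]$, put
$$
S=\frac1{m+1}\sum_{j=0}^ms^jY_j .
$$
The set $Y_{j-1}-Y_{j-1}$ is a neighborhood of $0$ in $V_{j-1}$. Hence each $y_j\in Y_j$ with $j\ge1$ has an admissible displacement $v_j\in C'(Y_{j-1}-Y_{j-1})$, for a fixed $C'\ge1$. For $j=0$, take $v_0=0$. Since $0\in P$, the point $(m+1)^{-1}\sum_js^j(y_j,v_j)$ lies in $P$, and its displacement lies in $C's(S-S)$.

With $s=1/(2nC'N)$, the set $S$ is therefore $(2nN,0)$-slow. Let $b+M\mathbb B$ be its John ellipsoid. Starting at $b$, we can take $N$ steps in $M\mathbb B/N$ without leaving this ellipsoid. Since $\delta(\cdot)\ge0$ on $S$, (F2) gives
$$
c_N\ge\delta(b)\ge\frac{\max_S\delta}{n+1}\ge\frac{s^m\max_{Y_m}\delta}{(n+1)(m+1)} .
$$
So $c_N$ has exact order $N^{-m}$, and $q=m$.

*The linear program.* We show that $Nc_N\to\gamma_1$. Let $z=(y,v)$ be feasible in (10), with $v=e'-e$ and $e,e'\in Y_0$. For fixed $\varepsilon\in(0,1)$ and large $N$, we have $(1-\varepsilon)z/(\varepsilon N)\in P$. Hence
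$$
z_k=(1-\varepsilon)\Big[\big(e+\tfrac kN(e'-e),\,0\big)+\tfrac1Nz\Big]
$$
is a path. This gives $\liminf Nc_N\ge\gamma_1$. In particular, $\gamma_1$ is finite.

Conversely, average an optimal path with window $\lfloor\varepsilon N\rfloor$. By (11), its positions are then within $O(1/N)$ of $Y_0$. A second average, with window $\ell=N-\lfloor\varepsilon N\rfloor-1$, gives a point $(y,v)\in P$ with $\ell v$ within $O(1/N)$ of $Y_0-Y_0$. By Hoffman's bound, $\ell(y,v)$ is within $O(1/N)$ of the feasible set of (10). Thus $\ell c_N\le\gamma_1+O(1/N)$. Let $N\to\infty$ and then $\varepsilon\downarrow0$. ∎

**Remark 2.** Every exponent allowed by the theorems occurs. For positive integers $a$ and $b$, consider
$$
x_i^+=x_i+x_{i+1}\ \ (i<b),\qquad x_b^+=x_b+u,\qquad x\in[-1,1]^b,\quad u\in[\delta^a,1].
$$
For $a=1$, recursion (9) gives $V_j=\operatorname{span}(e_1,\dots,e_{j+1})$ for $j<b$, and $m=b$. Substituting $\delta^a$ for $\delta$ gives $\alpha=a/b$. The bound in case (i) is attained by $x^+=2x+\delta$ on $[0,1]$.

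The shape of the actuator bound can change the exponent. For $x^+=x+u-(1,\delta)^\top$ on $[-1,1]^2$, one can survive $N$ steps exactly when $(1,\delta)^\top+[-2/N,2/N]^2$ meets $U$. The bound $\|u\|_1\le1$ gives $\bar\kappa\sim4/\delta$, whereas $\|u\|_2\le1$ gives $\bar\kappa\sim4/\delta^2$.

**Remark 3.** Three restrictions in Theorem 1 cannot simply be dropped.

- *Semialgebraicity.* In Remark 2, take $b=1$ and $a=\pi$. The constraints are convex and $C^2$, but $\bar\kappa\sim2\delta^{-\pi}$.
- *Joint convexity with $\delta$.* For $x^+=(1+\delta)x+\delta^2$ on $[0,1]$, we have $\bar\kappa\sim\delta^{-1}\log(1/\delta)$.
- *Freedom in the initial state.* Let $(x_1,x_2)$ rotate by $\vartheta=\pi(\sqrt5-1)$ at each step, and let $x_3^+=x_3+\delta$. Take $X_\delta=[-1+\delta,1]\times[-1,1]\times[0,1]$ and fix $x_0=(1,0,0)$. Let $k<k'$ be consecutive large times at which the angular distance $\varepsilon_k$ from $k\vartheta$ to $\pi$ reaches a new minimum. Since $\vartheta/2\pi$ is badly approximable, $k'\le C/\varepsilon_k$ and $k'-k\ge c/\varepsilon_k$ for constants $c,C>0$. At $\delta=1-\cos\varepsilon_k$, the function $\kappa^*(x_0;\delta)$ jumps between $k-1$ and $k'-1$. It is therefore neither $O(\log(1/\delta))$ nor asymptotic to a power.

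## IV. Case Study: Spacecraft Attitude Control

Reaction wheels can hold a spacecraft in its pointing window while they have room to store angular momentum. We consider a window that narrowly misses the attitudes at which the solar radiation pressure (SRP) torque vanishes. All conclusions in this section concern the linearized model.

### A. Linearized attitude dynamics model

Let $\Theta$ be the vector of Euler angles, $\omega$ the angular velocity, and $\nu\in\mathbb R^p$ the wheel speeds. Let $\bar J$ be the locked inertia and $J_w$ the wheel inertia. Linearizing the model of [2] at $(\Theta,\omega,\nu)=(0,0,\nu_0)$ and applying Euler's method gives
$$
\begin{aligned}
\Theta^+&=\Theta+\Delta t\,\omega,\qquad\qquad \nu^+=\nu+\Delta t\,u,\\
\bar J\omega^+&=\bar J\omega+\Delta t\,(\tau_0+\Gamma\Theta+\delta\tau_1+h_0\times\omega-J_wWu),
\end{aligned}\tag{12}
$$
where $h_0=J_wW\nu_0$. The term $\tau_0+\Gamma\Theta$ is the linearized SRP torque at the threshold, and $\delta\tau_1$ is the excess torque.

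We require $\Theta$ to lie in a box $\mathcal Q$, and $\omega$ to lie in a box with $0$ in its interior. Each wheel speed lies in $[20,80]$ rad/s, and $\|u\|_1\le u_{\max}$ with $u_{\max}>0$. Assumption 2 says that
$$
\mathcal Q_*=\{\Theta\in\mathcal Q:\ \tau_0+\Gamma\Theta=0\}
$$
is nonempty, and that no torque-free attitude remains in $\mathcal Q$ for $\delta>0$.

### B. Time-before-exit results

The equilibria form the set $\mathcal Q_*\times\{0\}\times[20,80]^p$. Place the origin in its relative interior, at an attitude $\Theta_*$, and put
$$
\mathcal H=\{J_wW\nu-h_0\times\Theta:\ \nu\in[20,80]^p,\ \Theta\in\mathcal Q_*\}.
$$
Only the attitude constraints and $\delta\ge0$ can be active at the origin. A displacement in $Y_0-Y_0$ has $\Delta\omega=0$, and its component $\Delta\Theta$ is parallel to every active face of $\mathcal Q$. By (12), the linear program (10) becomes
$$
G:=\Delta t\,\gamma_1=\max\{g\ge0:\ g\tau_1+\Gamma\xi\in\mathcal H-\mathcal H\ \text{ for some }\xi\in\operatorname{cone}(\mathcal Q-\Theta_*)\}.\tag{13}
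$$
If $G>0$, Theorem 2 gives the physical time-before-exit
$$
\Delta t\,\bar\kappa(\delta)\sim G/\delta .
$$
The leading term does not depend on the sampling period, the bus inertia, or $u_{\max}$.

In [2], the center of mass is offset along $e_2$, and a force through the geometric center produces a torque in $e_2^\perp$. Accordingly, suppose that $\operatorname{range}\Gamma=e_2^\perp$ and $\tau_0,\tau_1\in e_2^\perp$. Suppose also that the line of torque-free attitudes meets $\mathcal Q$ in one point, interior to an edge. Then $\Gamma\operatorname{cone}(\mathcal Q-\Theta_*)$ is a half-plane $\{h\in e_2^\perp:\lambda^\top h\ge0\}$. Assumption 2 allows the normalization $\lambda^\top\tau_1=1$, and (13) reduces to
$$
G=60J_w\max\{\lambda^\top Wa:\ \|a\|_\infty\le1,\ e_2^\top Wa=0\}.
$$
Table 1 evaluates this for the three wheel arrangements of [2], with $J_w=0.043$ kg·m² and $\bar g=(1,1,1)^\top/\sqrt3$.

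**Table 1. Constant in the law $\Delta t\,\bar\kappa\sim G/\delta$, valid when $G>0$.**

| Spin axes | $G$ |
|---|---|
| $e_1,e_2,e_3$ | $2.58\,(\lvert\lambda_1\rvert+\lvert\lambda_3\rvert)$ |
| $\bar g,e_1$ | $2.58\,\lvert\lambda_1\rvert$ |
| $\bar g,e_2$ | $2.58\,\lvert\lambda_1+\lambda_3\rvert/\sqrt3$ |

Except when $\lambda_1=0$ or $\lambda_1+\lambda_3=0$, respectively, the two underactuated arrangements have the same exponent as the fully actuated one.

Now suppose that only the wheel $\bar g$ operates. Then $V_0$ is the wheel-speed axis, so a transition with $v\in V_0$ has $\omega=\omega^+=0$. The $e_2$ component of the torque equation in (12) forces $u=0$, and hence $v=0$. Thus $Y_1=Y_0$ and $m=\infty$. By Theorem 2, the time-before-exit is $O(\log(1/\delta))$, uniformly over initial states.

## V. Conclusions

For linear systems with compact, jointly convex, semialgebraic constraints, the best time-before-exit near the threshold is either at most logarithmic in the inverse overload or asymptotic to a constant times a rational power of it. The constant comes from a continuous-time convex problem. For polytopes, a subspace recursion gives the exponent, and one linear program gives the constant when the exponent is one. In the linearized spacecraft example, these results distinguish wheel losses that cost a constant factor from a loss that removes the power law. We have not subdivided the logarithmic case, and the results do not cover the nonlinear attitude dynamics.
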